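# On constant scenarios in sequential optimality conditions for robust multiobjective convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust multiobjective problems whose data are continuous, convex in the decision variable and concave in the uncertain parameters, each parameter having its own compact convex uncertainty set. Lee and Lee characterized the robust efficient solutions by a condition containing a sequence of scenarios for the objectives. We study the set of worst-case scenarios which can serve as a constant sequence. Its analogues for weakly and properly robust efficient solutions are nonempty and path connected. For robust efficient solutions, the sets that occur are, up to homeomorphism, exactly the finite-dimensional Polish spaces, the empty one included. Four smooth objectives, three of them uncertain, already give every $G_\delta$ subset of the line. Both numbers are optimal: with at most three objectives, or at most two uncertain ones, the set has finitely many path components. For a fixed number of unconstrained convex quadratic objectives whose linear parts range over polytopes, the same boundary separates polynomial time from NP-hardness of deciding whether the set at the origin is nonempty.

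*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C29, 90C46, 90C60.

*Key words and phrases.* Robust efficient solution, sequential optimality condition, worst-case scenario, universality, NP-hardness.

## 1. Introduction and preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $[l]$ for $\{1,\dots,l\}$. Inequalities between vectors are componentwise. For a convex function $\varphi:\mathbb R^n\to\mathbb R$ and $\epsilon\ge0$, the set $\partial_\epsilon\varphi(x)$ consists of all $\xi$ such that $\langle\xi,y-x\rangle\le\varphi(y)-\varphi(x)+\epsilon$ for every $y$, and $\partial\varphi:=\partial_0\varphi$. A $G_\delta$ set is a countable intersection of open sets. A Polish space is a separable, completely metrizable space. The empty space counts as Polish, finite-dimensional and path connected.

**Lemma 1.1** ([6], [12]). *A subspace of $\mathbb R^d$ is finite-dimensional, and it is Polish if and only if it is a $G_\delta$ set. Every finite-dimensional Polish space embeds in some $\mathbb R^d$.*

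Let $\varphi=(\varphi_1,\dots,\varphi_l)$ be defined on a set $F$. A point $x\in F$ *dominates* $\bar x\in F$ if $\varphi(x)\le\varphi(\bar x)$ and $\varphi(x)\ne\varphi(\bar x)$. The point $\bar x$ is *efficient* if nothing dominates it, and *weakly efficient* if no $x\in F$ has $\varphi(x)<\varphi(\bar x)$. Proper efficiency is meant in Geoffrion's sense. We use it only through the following scalarization result.

**Lemma 1.2** (cf. [7]). *Let $F\subset\mathbb R^n$ be convex and let $\varphi_i:\mathbb R^n\to\mathbb R$ be convex. Then $\bar x\in F$ is weakly (resp. properly) efficient if and only if it minimizes $\sum_i\mu_i\varphi_i$ over $F$ for some nonzero $\mu\ge0$ (resp. some $\mu>0$).*

The problem studied in this paper is

$$
\text{(RUMP)}\qquad \min\ \big(\bar f_1(x),\dots,\bar f_l(x)\big)\quad\text{s.t.}\quad g_j(x,v_j)\le0,\ \ \forall v_j\in\mathcal V_j,\ j\in[m],
$$

where $\bar f_i(x):=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$. The following assumptions are in force throughout.

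- The sets $\mathcal U_i\subset\mathbb R^q$ and $\mathcal V_j\subset\mathbb R^{q'}$ are nonempty, compact and convex.
- The functions $f_i:\mathbb R^n\times\mathbb R^q\to\mathbb R$ and $g_j:\mathbb R^n\times\mathbb R^{q'}\to\mathbb R$ are continuous, and concave in the second variable.
- They are convex in $x$ whenever the parameter lies in its uncertainty set.

The feasible set $F$ is then closed and convex. We call the problem *unconstrained* if $F=\mathbb R^n$. One may then take $m=1$ and $g_1\equiv-1$, so that Slater's condition holds. The $i$th objective is *uncertain* if $\mathcal U_i$ is not a singleton. The (weakly, properly) efficient points of $(\bar f_1,\dots,\bar f_l)$ on $F$ are the *(weakly, properly) robust efficient solutions*.

A *scenario* is a point $u=(u_1,\dots,u_l)\in\prod_i\mathcal U_i$. For $\bar x\in F$ put

$$
M_i:=\{u_i\in\mathcal U_i\mid f_i(\bar x,u_i)=\bar f_i(\bar x)\},\qquad M:=\prod_iM_i,\qquad h_i(x,u_i):=f_i(x,u_i)-\bar f_i(\bar x).
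$$

The set $M$ of worst-case scenarios is nonempty, compact and convex. Our starting point is a theorem of Lee and Lee.

**Proposition 1.1** ([14, Theorem 2.2]). *For $\bar x\in F$, the following statements are equivalent:*

(i) *$\bar x$ is a robust efficient solution of* (RUMP);

(ii) *there are $\bar u\in M$, $\nu_i\in\partial f_i(\cdot,\bar u_i)(\bar x)$, sequences $u_i^k\in\mathcal U_i$ and $v_j^k\in\mathcal V_j$, nonnegative sequences $\mu_i^k,\lambda_j^k,\delta_k,\gamma_k$, and*

$$
\xi_k\in\partial_{\delta_k}\Big(\sum_i\mu_i^kf_i(\cdot,u_i^k)\Big)(\bar x),\qquad \zeta_k\in\partial_{\gamma_k}\Big(\sum_j\lambda_j^kg_j(\cdot,v_j^k)\Big)(\bar x),
$$

*such that $\delta_k$, $\gamma_k$, $\sum_i\nu_i+\xi_k+\zeta_k$, $\sum_j\lambda_j^kg_j(\bar x,v_j^k)$ and each $\mu_i^kh_i(\bar x,u_i^k)$ tend to zero.*

The corresponding conditions for weakly and properly robust efficient solutions use only one scenario $\bar u$ for the objectives [14, Theorems 2.3 and 2.4]. Only for these two kinds of solutions does [14] give Kuhn–Tucker theorems. It is therefore natural to ask whether, and when, one can take $u_i^k=\bar u_i$ in Proposition 1.1. Define

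$$
\Gamma(\bar x):=\{u\in M\mid \bar x\text{ is efficient for }(f_1(\cdot,u_1),\dots,f_l(\cdot,u_l))\text{ on }F\}.
$$

We call its elements *certifying scenarios*. They turn out to be exactly the possible constant sequences. The sets $\Gamma_w(\bar x)$ and $\Gamma_p(\bar x)$ are defined in the same way with weak and proper efficiency.

The reduction of a robust convex program to one scenario underlies robust duality [2, 11]. For multiobjective versions of the worst-case approach, see [13, 14]. A point which is efficient in at least one scenario is called flimsily efficient in [8], where this notion is compared with minmax robustness. For linear objectives with interval coefficients it is called possibly efficient, and it can be tested by linear programming [9]. We know of no earlier description of the sets $\Gamma(\bar x)$ for nonlinear convex–concave data.

On the other hand, efficient points of convex problems can be characterized by successive minimization of weighted sums [4], a procedure related to facial reduction [3]. We use this idea in Section 3. Universality theorems of the kind proved below go back to Mnëv [16]; see [5] for Nash equilibria.

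In this paper we show that the scenario sequence in Proposition 1.1 cannot in general be made constant, and we measure the obstruction. In Section 2 we prove that the sets $\Gamma(\bar x)$ are, up to homeomorphism, exactly the finite-dimensional Polish spaces. Every $G_\delta$ subset of $\mathbb R^d$ occurs with $d+3$ smooth objectives and Euclidean balls as uncertainty sets. In Section 3 we prove that infinitely many path components are possible exactly when there may be at least four objectives, at least three of them uncertain. We also show that, for unconstrained quadratic problems with polytopal uncertainty in the linear terms, deciding whether $\Gamma(0)\ne\emptyset$ becomes NP-hard at the same boundary.

## 2. Certifying scenarios I

We begin with the link to Proposition 1.1.

**Proposition 2.1.** *Let $\bar x\in F$. A scenario $\bar u$ lies in $\Gamma(\bar x)$ if and only if Proposition 1.1(ii) can be satisfied with this $\bar u$ and with $u_i^k=\bar u_i$ for all $i$ and $k$. Moreover, $\Gamma(\bar x)$ is a $G_\delta$ subset of $\mathbb R^{lq}$.*

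*Proof.* For the first assertion, apply Proposition 1.1 to the problem in which each $\mathcal U_i$ is replaced by $\{\bar u_i\}$. For the second, note that $M\setminus\Gamma(\bar x)$ is the union over $k\ge1$ of the projections of the compact sets

$$
\Big\{(x,u)\in F\times M\ \Big|\ \|x\|\le k,\ \ h_i(x,u_i)\le0\ (i\in[l]),\ \ \sum_ih_i(x,u_i)\le-1/k\Big\}.\qquad\square
$$

The following device is the one used in [11] to prove convexity of the robust characteristic cone. For $\mu_i,\mu_i'>0$, $u_i,u_i'\in M_i$ and $\alpha\in[0,1]$, put

$$
\hat\mu_i:=(1-\alpha)\mu_i+\alpha\mu_i',\qquad \hat u_i:=\frac{(1-\alpha)\mu_iu_i+\alpha\mu_i'u_i'}{\hat\mu_i}\in M_i. \tag{2.1}
$$

Concavity gives, for every $x$,

$$
\hat\mu_ih_i(x,\hat u_i)\ge(1-\alpha)\mu_ih_i(x,u_i)+\alpha\mu_i'h_i(x,u_i'). \tag{2.2}
$$

The nonemptiness in the next proposition is implicit in [14, Theorems 2.3 and 2.4].

**Proposition 2.2.** *For $\bar x\in F$, the sets $\Gamma_w(\bar x)$ and $\Gamma_p(\bar x)$ are path connected. The first is nonempty if $\bar x$ is weakly robust efficient, and the second is nonempty if $\bar x$ is properly robust efficient.*

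*Proof.* By Lemma 1.2, a scenario $u\in M$ lies in $\Gamma_w(\bar x)$ (resp. $\Gamma_p(\bar x)$) if and only if

$$
\sum_i\mu_ih_i(x,u_i)\ge0,\qquad\forall x\in F, \tag{2.3}
$$

for some nonzero $\mu\ge0$ (resp. some $\mu>0$). Let $(\mu,u)$ and $(\mu',u')$ be two such pairs. A coordinate with zero weight can be moved freely in $M_i$, so we may assume that $u_i=u_i'$ whenever $\mu_i\mu_i'=0$. Keep these coordinates fixed and move the others by (2.1). By (2.2), inequality (2.3) holds along the resulting path.

Now suppose that $\bar x$ minimizes $\sum_i\mu_i\bar f_i$ over $F$. The minimax theorem for continuous convex–concave functions, with $u$ in a compact convex set, gives a scenario satisfying (2.3). Taking $x=\bar x$ shows that $u_i\in M_i$ whenever $\mu_i>0$. The other coordinates can be chosen in $M_i$. $\square$

For efficient solutions, nonemptiness fails in a strong way.

**Example 2.1.** Let $F=\mathbb R$, $f_1(x)=-x$ and

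$$
f_2(x,u)=ux^2-u^2(1+x+x^2),\qquad u\in[0,1].
$$

The standing assumptions hold. We have $\bar f_2(0)=0$ and $\bar f_2(x)>0$ for $x\ne0$, so $0$ is robust efficient. However, $f_2(x,u)-f_2(0,u)=(u-u^2)x^2-u^2x$ is nonpositive for all small $x>0$, whichever $u$ is fixed. Thus $0$ is dominated in every scenario, worst-case or not, and $\Gamma(0)=\emptyset$.

Our main construction uses three groups of variables. The variables $y$ force all uncertain objectives into the same scenario. The variables $z$ impose a rank condition on that scenario, and the variable $s$ removes a further set of scenarios.

Let $l\ge3$ and let $T\subset\mathbb R^q$ be nonempty, compact and convex. Let $a_1(z,u),\dots,a_{l-2}(z,u)$ be real functions which are linear in $z=(z_0,z_1,\dots)$ and affine in $u$, and put

$$
Z(u):=\{z\mid a_i(z,u)=0,\ i\in[l-2]\}.
$$

Let $\sigma:\mathbb R\times\mathbb R^q\to\mathbb R$ be continuous and concave in $u$. Assume that for $u\in T$ the function $\sigma(\cdot,u)$ is convex and nonnegative, with $\sigma(0,u)=0$. For $x=(y,z,s)$, where $y=(y_1,\dots,y_{l-2})$ and $y_i\in\mathbb R^{q+1}$, define

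$$
\begin{aligned}
f_i(x,u)&:=\langle(1,u),y_i\rangle+a_i(z,u),\qquad i\in[l-2],\\
f_{l-1}(x,u)&:=\|y\|^2+\sigma(s,u)-\sum_{i=1}^{l-2}f_i(x,u),\\
f_l(x,u)&:=z_0-s.
\end{aligned} \tag{2.4}
$$

Take $\mathcal U_1=\dots=\mathcal U_{l-1}=T$ and $\mathcal U_l=\{0\}$, with no constraints. The standing assumptions hold. All objectives vanish at $x=0$, so every scenario is a worst-case scenario there.

**Lemma 2.1.** *For the problem (2.4), the following statements hold.*

(i) *$\Gamma(0)$ consists of the scenarios $(u,\dots,u,0)$ such that $u\in T$, $z_0=0$ on $Z(u)$, and $\sigma(s,u)>0$ for all $s>0$.*

(ii) *If $z_0=0$ on $\bigcap_{u\in T}Z(u)$ and $\max_{u\in T}\sigma(s,u)>0$ for all $s>0$, then $0$ is robust efficient.*

*Proof.* (i) Consider first a scenario with $e:=u_{l-1}-u_i\ne0$ for some $i\in[l-2]$. Put $y_i=\epsilon(-\langle u_i,e\rangle,e)$ and set all other variables to zero. The first $l-2$ objectives vanish, while

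$$
f_{l-1}(x,u_{l-1})=-\epsilon\|e\|^2+O(\epsilon^2)<0
$$

for small $\epsilon>0$. Increasing $s$ slightly keeps these properties and makes $f_l<0$. Hence the scenario is not certifying.

Consider next a scenario $(u,\dots,u,0)$. We have

$$
\sum_{i=1}^{l-1}f_i(x,u)=\|y\|^2+\sigma(s,u)\ge0.
$$

Therefore $f_i(x,u)\le0$ holds for all $i\in[l-1]$ if and only if

$$
y=0,\qquad z\in Z(u),\qquad\sigma(s,u)=0, \tag{2.5}
$$

and in that case all these objectives vanish. So $0$ is efficient if and only if $z_0-s\ge0$ on the set (2.5). Since $Z(u)$ is a linear space and $\sigma(0,u)=0$, this is the stated condition.

(ii) Suppose that $\bar f_i(x)\le0$ for $i\in[l-1]$. Then (2.5) holds for every $u\in T$. Hence $\bar f_i(x)=0$ for $i\in[l-1]$, and the hypotheses give $z_0=0$ and $s\le0$. Thus $f_l\ge0$ at $x$, and $x$ does not dominate $0$. $\square$

**Theorem 2.1.** *Let $d\ge1$ and let $H\subset\mathbb R^d$ be a $G_\delta$ set. There is an unconstrained problem* (RUMP) *in $(d+2)^2+1$ variables with the following properties:*

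(i) *it has $d+3$ objectives of class $C^\infty$, of which $d+2$ have the closed unit ball of $\mathbb R^{d+1}$ as uncertainty set, and the last is linear and not uncertain;*

(ii) *$0$ is robust efficient, and every scenario is a worst-case scenario at $0$;*

(iii) *$\Gamma(0)$ is homeomorphic to $H$.*

*Proof.* Let $T$ be the unit ball of $\mathbb R^{d+1}$ and write $u=(t_1,\dots,t_d,r)$. Let $\Sigma$ be the unit sphere with the point $(0,\dots,0,-1)$ removed. For $z=(z_0,\dots,z_{d+1})$ define

$$
a_i:=(1+r)z_i+t_iz_{d+1}\quad(i\in[d]),\qquad a_{d+1}:=z_0-\sum_{i=1}^dt_iz_i-(1-r)z_{d+1}.
$$

If $r>-1$, then $z_{d+1}$ is a free coordinate on $Z(u)$, and

$$
z_0=\frac{1-\|u\|^2}{1+r}\,z_{d+1}\quad\text{on }Z(u).
$$

If $u=(0,\dots,0,-1)$, then $Z(u)=\{z\mid z_0=2z_{d+1}\}$. Hence, for $u\in T$, the coordinate $z_0$ vanishes on $Z(u)$ if and only if $u\in\Sigma$.

By stereographic projection we identify $H$ with a $G_\delta$ subset of $\Sigma$. It is then a $G_\delta$ subset of $\mathbb R^{d+1}$, so

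$$
\mathbb R^{d+1}\setminus H=\bigcup_{k\ge1}A_k
$$

with closed sets $A_1\subset A_2\subset\cdots$. Choose a $C^\infty$ function $\phi_k\ge0$ whose zero set is $A_k$ and whose Hessian has norm at most $2$ everywhere. A series of small multiples of bump functions, on countably many balls whose union is the complement of $A_k$, has these properties. The function

$$
\psi_k(u):=\phi_k(u)+1-\|u\|^2
$$

is concave on $\mathbb R^{d+1}$, nonnegative on $T$ and positive at $0$. It equals $\phi_k$ on $\Sigma$.

Let $\theta$ be a convex $C^\infty$ function which vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Put

$$
\sigma(s,u):=\sum_{k\ge1}\epsilon_k\,\theta(s-1/k)\,\psi_k(u).
$$

Here $\epsilon_k>0$ is so small that the $k$th term and its derivatives of order at most $k$ are bounded by $2^{-k}$ on the ball of radius $k$. Then $\sigma$ is of class $C^\infty$ and has the properties required before (2.4). Also $\sigma(s,0)>0$ for all $s>0$. Since $\Sigma\ne\emptyset$, Lemma 2.1(ii) shows that $0$ is robust efficient for (2.4) with $l=d+3$.

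Let $u\in\Sigma$. If $u\in H$, then every $\psi_k(u)$ is positive, so $\sigma(s,u)>0$ for all $s>0$. If $u\in A_{k_0}$, then $\psi_k(u)=0$ for $k\ge k_0$, while $\theta(1/k_0-1/k)=0$ for $k<k_0$. Hence $\sigma(1/k_0,u)=0$. By Lemma 2.1(i),

$$
\Gamma(0)=\{(u,\dots,u,0)\mid u\in H\}.
$$

The number of variables is $(d+1)(d+2)+(d+2)+1=(d+2)^2+1$. $\square$

**Theorem 2.2.** *For a topological space $X$, the following statements are equivalent:*

(i) *$X$ is a finite-dimensional Polish space;*

(ii) *$X$ is homeomorphic to $\Gamma(\bar x)$ for a robust efficient solution $\bar x$ of an unconstrained problem* (RUMP) *with $C^\infty$ objectives;*

(iii) *$X$ is homeomorphic to $\Gamma(\bar x)$ for a feasible point $\bar x$ of some problem* (RUMP).

*Proof.* Lemma 1.1 and Theorem 2.1 give (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Proposition 2.1 and Lemma 1.1 give (iii) ⇒ (i). $\square$

For instance, with four objectives and ten variables, the certifying scenarios can form a Cantor set or a copy of the irrational numbers.

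**Remark 2.1.** The proof of Lemma 2.1 also applies to the problem of minimizing the linear function $f_l$ subject to the uncertain constraints $f_i(x,v_i)\le0$, $i\in[l-1]$. Indeed, each dominating point found there has $f_l<0$. So, with one objective and three uncertain constraints, the scenarios in which a given robust solution is optimal can form a copy of any $G_\delta$ subset of the line. Slater's condition fails for these constraints.

We turn to quadratic data. Call (RUMP) *quadratic* if it is unconstrained, the sets $\mathcal U_i$ are polytopes, and

$$
f_i(x,u_i)=\langle Q_ix,x\rangle+\langle c_i+A_iu_i,x\rangle
$$

with symmetric positive semidefinite matrices $Q_i$.

**Theorem 2.3.** *Let $T\subset\mathbb R^q$ be a nonempty polytope, and let*

$$
p_j(u)=c_{j0}(u)+\sum_{i=1}^dt_i(u)\,c_{ji}(u),\qquad j\in[k],
$$

*where all $t_i$ and $c_{ji}$ are affine. Suppose that no linear combination of $p_1,\dots,p_k$ is a nonzero constant on $T$. Then there is a quadratic problem with $d+3$ objectives, the last not uncertain, for which $0$ is robust efficient and*

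$$
\Gamma(0)=\{(u,\dots,u,0)\mid u\in T,\ p_1(u)=\dots=p_k(u)=0\}.
$$

*For rational data it can be constructed in polynomial time.*

*Proof.* Use (2.4) with $\sigma(s,u)=s^2$, $z=(z_0,\dots,z_d,\eta_1,\dots,\eta_k)$ and

$$
a_i:=z_i+\sum_jc_{ji}(u)\eta_j\quad(i\in[d]),\qquad a_{d+1}:=z_0-\sum_{i=1}^dt_i(u)z_i+\sum_jc_{j0}(u)\eta_j.
$$

On $Z(u)$ the coordinates $\eta_j$ are free, and $z_0=-\sum_jp_j(u)\eta_j$. Lemma 2.1(i) gives the formula for $\Gamma(0)$. If $z\in Z(u)$ for every $u\in T$, then $\sum_j\eta_jp_j$ equals the constant $-z_0$ on $T$, so $z_0=0$. Thus Lemma 2.1(ii) applies. $\square$

**Example 2.2.** Take $T=[0,1]$ and $p_1(u)=2u^2-1$. With scalar variables $y_1,\dots,y_4,z_0,z_1,\eta,s$, the objectives are

$$
\begin{aligned}
f_1(x,u_1)&=y_1+u_1y_2+z_1+2u_1\eta,\\
f_2(x,u_2)&=y_3+u_2y_4+z_0-u_2z_1-\eta,\\
f_3(x,u_3)&=\|y\|^2+s^2-f_1(x,u_3)-f_2(x,u_3),\\
f_4(x)&=z_0-s.
\end{aligned}
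$$

The origin is robust efficient. It is efficient in exactly one scenario, namely $u_1=u_2=u_3=1/\sqrt2$.

**Remark 2.2.** Only one objective in Theorem 2.3 is nonlinear in $x$, and some nonlinearity is needed. If $F$ is polyhedral and all $f_i(\cdot,u_i)$ are affine, then $\Gamma(\bar x)=\Gamma_p(\bar x)$ by Isermann's theorem [10]. This set is path connected by Proposition 2.2.

## 3. Certifying scenarios II

We now show that four objectives, three of them uncertain, are necessary for the case $d=1$ of Theorem 2.1. Fix $\bar x\in F$ and put

$$
K:=\{i\in[l]\mid M_i\text{ is not a singleton}\}.
$$

For $u\in M$ and a real $l\times l$ matrix $w=(w_{ji})$, define

$$
L_j(x):=\sum_iw_{ji}h_i(x,u_i),\qquad X_0:=F,\qquad X_j:=\{x\in X_{j-1}\mid L_j(x)=0\}.
$$

We call $(w,u)$ *admissible* if $L_j\ge0$ on $X_{j-1}$ for every $j\in[l]$.

A *pattern* is a family $D=(D_1,\dots,D_l)$ of nonempty subsets of $[l]$. There are fewer than $2^{l^2}$ patterns. Put $e_i:=\min D_i$. We say that $w$ *fits* $D$ if

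(a) $\mu_i:=w_{e_ii}>0$ for every $i$, and $w_{ji}=0$ whenever $j\notin D_i$;

(b) $w_{ji}=\mu_i$ whenever $i\in K$ and $j\in D_i$.

Thus an objective in $K$ carries one multiplier, which is the same in every row where it appears. Let $\Gamma_D$ be the set of $u\in M$ such that $(w,u)$ is admissible for some $w$ fitting $D$.

**Lemma 3.1.** *For every pattern $D$, the set $\Gamma_D$ is a path connected subset of $\Gamma(\bar x)$.*

*Proof.* Let $(w,u)$ be admissible, with $w$ fitting $D$. Let $x\in F$ satisfy $h_i(x,u_i)\le0$ for all $i$. Assume inductively that $x\in X_{j-1}$ and that $h_i(x,u_i)=0$ whenever $e_i<j$. Then

$$
0\le L_j(x)=\sum_{i:\,e_i=j}\mu_ih_i(x,u_i)\le0.
$$

So $x\in X_j$, and $h_i(x,u_i)=0$ whenever $e_i=j$. It follows that all $h_i(x,u_i)$ vanish. Hence $u\in\Gamma(\bar x)$.

Let $(w',u')$ be a second such pair and let $0<\alpha<1$. The matrix $\hat w:=(1-\alpha)w+\alpha w'$ fits $D$. Define $\hat u$ by (2.1). For $i\notin K$ we have $\hat u_i=u_i=u_i'$, and for $i\in K$ we can use (b) and (2.2). With the obvious notation, this gives

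$$
\hat L_j\ge(1-\alpha)L_j+\alpha L_j',\qquad j\in[l].
$$

Suppose that $\hat X_{j-1}\subset X_{j-1}\cap X_{j-1}'$, which is true for $j=1$. Both terms on the right are nonnegative on $\hat X_{j-1}$. Hence $\hat L_j\ge0$ there, and $\hat X_j\subset X_j\cap X_j'$. By induction, $(\hat w,\hat u)$ is admissible. As $\alpha$ runs over $[0,1]$, the point $\hat u$ describes a path from $u$ to $u'$ in $\Gamma_D$. $\square$

The first half of the next proof is a form of the characterization of efficient points in [4]. The second half reduces the number of multipliers.

**Lemma 3.2.** *If $l\le3$ or $|K|\le2$, then $\Gamma(\bar x)=\bigcup_D\Gamma_D$.*

*Proof.* Let $u\in\Gamma(\bar x)$ and write $h_i$ for $h_i(\cdot,u_i)$. We first construct linearly independent rows $w_1,\dots,w_N\ge0$ such that $L_j\ge0$ on $X_{j-1}$ and their supports satisfy

$$
\emptyset=:I_0\subset I_1\subset\dots\subset I_{N-1}\subsetneq I_N=[l].
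$$

Suppose that $w_1,\dots,w_j$ have been constructed, where $j\ge0$, and that $I_j\ne[l]$. The set $X_j$ is convex and contains $\bar x$, since it arises by successive minimization of convex functions. On $X_j$ a combination of the convex functions $h_i$, $i\in I_j$, with positive coefficients vanishes. So each of them is affine on $X_j$. Consequently the set

$$
C:=\{c\in\mathbb R^l\mid \exists x\in X_j:\ c_i=h_i(x)\ (i\in I_j),\ \ c_i>h_i(x)\ (i\notin I_j)\}
$$

is convex and nonempty. It lies in $\Lambda^\perp$, where $\Lambda:=\operatorname{span}\{w_1,\dots,w_j\}$. It does not contain $0$, because $\bar x$ is efficient in the scenario $u$.

Separation inside $\Lambda^\perp$ gives a nonzero $v\in\Lambda^\perp$ with $\langle v,c\rangle\ge0$ on $C$. Then $v_i\ge0$ for $i\notin I_j$, and $\sum_iv_ih_i\ge0$ on $X_j$. Put $w_1:=v$ if $j=0$. Otherwise put $w_{j+1}:=v+\tau w_j$, with $\tau$ so large that the entries indexed by $I_j$ are positive. The new row is nonnegative, lies outside $\Lambda$, and satisfies $L_{j+1}\ge0$ on $X_j$. By linear independence, the construction stops at some $N\le l$. Set $w_j:=0$ for $j>N$.

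We now arrange (b). A column $i\in K\setminus I_{N-1}$ has only one nonzero entry, so it needs no attention. By hypothesis, $K':=K\cap I_{N-1}$ has at most two elements. If $K'$ is empty, we are done. If $K'=\{a\}$, we rescale every row with $w_{ja}>0$ so that $w_{ja}=1$.

Let $K'=\{a,b\}$, and let $j_0$ be the first index with $a,b\in I_{j_0}$. For $j_0<j\le N$, replace $w_j$ by

$$
w_j-\min\Big\{\frac{w_{ja}}{w_{j_0a}},\frac{w_{jb}}{w_{j_0b}}\Big\}\,w_{j_0}.
$$

Since $L_{j_0}=0$ on $X_{j-1}$, this changes neither $L_j$ on $X_{j-1}$ nor the set $X_j$. In every column, the first nonzero entry and the zeros above it are unchanged. The columns outside $I_{j_0}$ are unchanged altogether. The columns $a$ and $b$ remain nonnegative, and now no row other than $j_0$ has nonzero entries in both of them. We can therefore multiply the other rows by positive numbers so that every nonzero entry in column $a$ equals $w_{j_0a}$ and every nonzero entry in column $b$ equals $w_{j_0b}$.

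In all cases $(w,u)$ is admissible, and $w$ fits the pattern $D_i:=\{j\mid w_{ji}\ne0\}$. The reverse inclusion is Lemma 3.1. $\square$

The two lemmas immediately give the following theorem.

**Theorem 3.1.** *Let $\bar x\in F$. If $l\le3$, or if at most two objectives have more than one worst-case scenario at $\bar x$, then $\Gamma(\bar x)$ has fewer than $2^{l^2}$ path components.*

**Theorem 3.2.** *Let $l\ge1$ and $0\le\kappa\le l$. For the class of problems* (RUMP) *with $l$ objectives, at most $\kappa$ of them uncertain, the following statements are equivalent:*

(i) *$l\ge4$ and $\kappa\ge3$;*

(ii) *every $G_\delta$ subset of $\mathbb R$ is homeomorphic to $\Gamma(\bar x)$ for a robust efficient solution $\bar x$ of a problem in the class;*

(iii) *some set $\Gamma(\bar x)$ arising in the class has infinitely many path components.*

*Proof.* For (i) ⇒ (ii), use Theorem 2.1 with $d=1$ and add $l-4$ objectives which are identically zero and not uncertain. For (ii) ⇒ (iii), take the set of integers. Theorem 3.1 gives (iii) ⇒ (i). $\square$

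The next example shows that Theorem 3.1 cannot be strengthened to path connectedness, even for two objectives.

**Example 3.1.** Let $F=\mathbb R^2$, $\mathcal U_1=\mathcal U_2=[0,1]$, and

$$
f_1(x,u_1)=(1-u_1)x_1^2+u_1x_2,\qquad f_2(x,u_2)=(1-u_2)x_1-u_2x_2.
$$

If $u_1=0$, then $f_1\le0$ forces $x_1=0$, so the origin is efficient exactly when $u_2=0$. If $u_1>0$ and $u_2=1$, then $f_1+u_1f_2\ge0$, so the origin is efficient. If $u_1>0$ and $u_2<1$, the two gradients at the origin are linearly independent, so the origin is dominated. Thus

$$
\Gamma(0)=\{(0,0)\}\cup\big((0,1]\times\{1\}\big).
$$

Finally we consider computation. The input is a rational quadratic problem whose polytopes are given by inequalities. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

**Theorem 3.3.** *For the problem of deciding whether $\Gamma(0)\ne\emptyset$ for a quadratic problem, the following statements hold.*

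(i) *For fixed $l$, it is solvable in polynomial time if $l\le3$ or if at most two objectives are uncertain.*

(ii) *It is NP-hard for four objectives, three of them uncertain.*

(iii) *It is $\exists\mathbb R$-hard if $l$ is part of the input.*

*Statements* (ii) *and* (iii) *remain true for instances in which $0$ is robust efficient.*

*Proof.* (i) Here $M_i=\mathcal U_i$, and $K$ can be found by linear programming. By Lemma 3.2, it suffices to decide whether $\Gamma_D\ne\emptyset$ for each of a constant number of patterns. Put

$$
N_0:=\mathbb R^n,\qquad N_j:=\bigcap_{i:\,e_i\le j}\ker Q_i.
$$

Let $w$ fit $D$ and suppose that $X_{j-1}=N_{j-1}$. On this subspace, $L_j$ is the sum of a linear function and the nonnegative form $\sum_{i:\,e_i=j}\mu_i\langle Q_ix,x\rangle$. So $L_j\ge0$ on $N_{j-1}$ if and only if the linear function vanishes there, and in that case $X_j=N_j$. Hence $(w,u)$ is admissible if and only if

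$$
\sum_iw_{ji}(c_i+A_iu_i)\in N_{j-1}^\perp,\qquad j\in[l]. \tag{3.1}
$$

For $i\notin K$, the point $u_i$ is known. For $i\in K$, write $\mathcal U_i=\{u\mid P_iu\le\beta_i\}$ and introduce $\omega_i:=\mu_iu_i$, subject to $P_i\omega_i\le\mu_i\beta_i$. By (b), condition (3.1) is linear in $w$ and the $\omega_i$. By homogeneity, $\mu_i>0$ may be replaced by $\mu_i\ge1$. We obtain a system of linear inequalities of polynomial size.

(ii) We reduce from the subset sum problem. Given positive integers $\alpha_0,\dots,\alpha_N$, it asks whether $\sum_{i=1}^N\alpha_ib_i=\alpha_0$ for some $b\in\{0,1\}^N$. We force integrality with a single product, following an idea of Matsui [15]. Let $T$ be the polytope of all $u=(b,(B_{ij})_{i<j})$ with

$$
0\le b_i\le1,\qquad 0\le B_{ij}\le1,\qquad B_{ij}\ge b_i+b_j-1.
$$

Define

$$
p_1(u):=\sum_i4^{-2i}b_i+2\sum_{i<j}4^{-i-j}B_{ij}-\Big(\sum_i4^{-i}b_i\Big)^2,\qquad p_2(u):=\sum_i\alpha_ib_i-\alpha_0.
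$$

These have the form required in Theorem 2.3, with $d=1$ and $t_1(u)=\sum_i4^{-i}b_i$.

On $T$, the number $B_{ij}-b_ib_j$ is at least $-b_ib_j$ and at least $-(1-b_i)(1-b_j)$. Averaging these bounds with weights $1-b_i$ and $b_i$ gives $B_{ij}-b_ib_j\ge-b_i(1-b_i)$. Since $2\sum_{j>i}4^{-i-j}\le\frac23\,4^{-2i}$, we get

$$
p_1(u)=\sum_i4^{-2i}b_i(1-b_i)+2\sum_{i<j}4^{-i-j}(B_{ij}-b_ib_j)\ge\frac13\sum_i4^{-2i}b_i(1-b_i).
$$

So $p_1(u)=0$ forces $b$ to be binary. Conversely, a binary $b$ together with $B_{ij}=b_ib_j$ gives a point of $T$ with $p_1(u)=0$. Therefore $p_1$ and $p_2$ have a common zero in $T$ exactly when the subset sum instance is solvable.

On these binary points $p_1$ vanishes and $p_2$ is not constant. Hence no linear combination of $p_1$ and $p_2$ is a nonzero constant on $T$. Theorem 2.3 completes the reduction.

(iii) By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $u_a=1$, $u_a+u_b=u_c$ and $u_au_b=1$ has a solution in $T=[1/2,2]^d$. Write the equations as $p_j(u)=0$. They have the form required in Theorem 2.3, with $t_i(u)=u_i$. We can test by linear algebra whether a linear combination of the $p_j$ is a nonzero constant. If so, the system is unsolvable, and we output a fixed negative instance from (ii). Otherwise we apply Theorem 2.3. $\square$

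**Remark 3.1.** The bound $2^{l^2}$ in Theorem 3.1 is crude. The number $d+3$ in Theorem 2.1 is optimal for $d=1$ by Theorem 3.2. We have not determined the least number of objectives needed for $d\ge2$.
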